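# Amplification of Extreme Prejudices in Weighted-Median Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted-median opinion dynamics with prejudice, each agent gives weight $\lambda$ to its prejudice and weight $1-\lambda$ to the weighted median of its neighbors' opinions. We ask whether this rule protects a group against extreme prejudices, as the robustness of the median suggests. For a common $\lambda\in(0,1)$, the worst case over networks is governed by the exponent $\alpha$ defined by $(1-\lambda)^\alpha=1/2$. For i.i.d. nonnegative prejudices, the limit opinions are tight over all networks if and only if the prejudices have a finite moment of order $\alpha$. Otherwise, suitable networks drive almost all agents beyond any given bound. The same exponent is critical for symmetric laws with full support and power-law tails. For $\lambda<1/2$, the median rule is in this sense less robust than Friedkin–Johnsen averaging. For deterministic prejudices, we also determine the largest factor by which the variance of opinions can grow. On doubly stochastic networks it is finite exactly when $\lambda>1-1/\sqrt2$. On symmetric networks it equals $(1+\lambda)/(2\lambda)$.

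## I. Introduction

In the Friedkin–Johnsen (FJ) model [1], agents repeatedly average a fixed prejudice with the opinions of their neighbors. Averaging gives the most distant opinions the strongest pull, which led Mei et al. [2] to replace the average by a weighted median. Zhang, Liu, Chen and Mei [3] combined the median with persistent prejudice. They proved that a fully prejudiced group converges exponentially fast to a limit that does not depend on the initial opinions.

This paper asks how extreme that limit can be. There are two reasons to expect moderation. With i.i.d. prejudices of finite variance, the FJ model never increases an agent's variance, whatever the network. The weighted-median model without prejudice keeps each agent's tail probabilities within a factor two of their initial values, again on every network.

The combined model can lose both guarantees. Let the prejudices have Student's $t$ law with three degrees of freedom, and let $\lambda=1/5$. We show that for every $R$ there is a network on which, with probability at least $0.99$, at least $99\%$ of the agents end at distance at least $R$ from zero. The network is fixed before the prejudices are drawn.

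Our results, for a common weight $\lambda\in(0,1)$ and $\alpha=\ln 2/\ln\frac1{1-\lambda}$, are the following.

- For i.i.d. prejudices, a finite moment of order $\alpha$ gives a tail bound valid for every agent of every network. For nonnegative prejudices this moment is also necessary. For symmetric power laws with full support, $\alpha$ is the critical tail exponent. The reason is that a network of medians can approximately compute a scaled *midrange* of many prejudices.
- On doubly stochastic networks, where the FJ model never increases dispersion, we find the exact worst-case amplification of the $p$-th order dispersion ($p\ge1$) when $p>\alpha$. When $p\le\alpha$, we find its order of growth in the group size.
- On symmetric networks, we find the exact amplification for every $p\ge1$ and show that it is always finite.

Section II gives definitions and related work. Sections III, IV and V treat arbitrary, doubly stochastic and symmetric networks. Section VI evaluates the formulas, and Section VII concludes.

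## II. Basic Definitions and Related Work

Let $\mathcal V=\{1,\dots,n\}$ be the set of agents. A network is a row-stochastic influence matrix $W=(w_{ij})$, with self-weights allowed. Write $w_i(S)=\sum_{j\in S}w_{ij}$. Throughout,
$$\lambda\in(0,1),\qquad \beta=1-\lambda,\qquad \beta^\alpha=\tfrac12 .$$

### A. Weighted-median dynamics with prejudice

The numbers $m$ with $w_i(\{j:x_j<m\})\le\frac12$ and $w_i(\{j:x_j>m\})\le\frac12$ form a closed interval. Let $\mathrm{Med}_i(x;W)$ be the point of this interval nearest to $x_i$. The system of [3] is
$$x_i(t+1)=\lambda u_i+\beta\,\mathrm{Med}_i(x(t);W),\qquad i\in\mathcal V, \tag{1}$$
where $u\in\mathbb R^n$ is the vector of prejudices.

By [3, Theorem 3.1], system (1) has a unique fixed point $x^*$, and every trajectory converges to it. We write $m_i=\mathrm{Med}_i(x^*;W)$, so that $x_i^*=\lambda u_i+\beta m_i$. By uniqueness, replacing $u$ by $cu+d\mathbf 1$ replaces $x^*$ by $cx^*+d\mathbf 1$, for all real $c,d$.

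**Lemma 2.1.** For every agent $i$:

i) If $w_i(S)>\frac12$, then $\min_{j\in S}x_j^*\le m_i\le\max_{j\in S}x_j^*$.

ii) If $u\ge0$, then $x_i^*\ge\lambda u_i$ and $x_i^*\ge\beta m_i\ge0$.

iii) The set $S_i=\{j:|x_j^*|\ge|m_i|\}$ satisfies $w_i(S_i)\ge\frac12$, and
$$|x_i^*|\le\lambda|u_i|+\beta|x_j^*|\qquad\text{for all }j\in S_i. \tag{2}$$

*Proof.* Part i) follows from the definition. For ii), start (1) at $0$ to see that $x^*\ge0$. For iii), $S_i$ contains $\{j:x_j^*\ge m_i\}$ or $\{j:x_j^*\le m_i\}$, according to the sign of $m_i$, and both sets have weight at least $\frac12$. The triangle inequality gives (2). ∎

We will use the row-stochastic matrix $Q$, depending on $u$, defined by
$$Q_{ij}=\frac{w_{ij}\,\mathbb I\{j\in S_i\}}{w_i(S_i)}\le 2w_{ij}. \tag{3}$$

**Definition 2.1 (Dispersion).** For $p\ge1$, let $D_p(x)=\min_{c\in\mathbb R}\sum_i|x_i-c|^p$. Thus $D_2(x)/n$ is the variance of the opinions.

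**Definition 2.2 (Tight and explosive laws).** Let the $u_i$ be independent copies of a random variable $U$.

- The law of $U$ is *network-tight* if $\sup_{n,W,i}\mathbb P(|x_i^*|>R)\to0$ as $R\to\infty$.
- It is *explosive* on a class of networks if, for all $R,\varepsilon>0$, some network in the class satisfies
$$\mathbb P\big(\#\{i:|x_i^*|\ge R\}\ge(1-\varepsilon)n\big)\ge1-\varepsilon .$$

When no class is named, all networks are allowed. A law cannot be both network-tight and explosive.

### B. Two benchmark models

The FJ limit is $Hu$, where $H=\lambda\sum_{t\ge0}\beta^tW^t$ is row-stochastic. For i.i.d. prejudices and $p\ge1$, Jensen's inequality gives $\mathbb E|(Hu)_i|^p\le\mathbb E|U|^p$. If $W$ is doubly stochastic, so is $H$, and $D_p(Hu)\le D_p(u)$ for every $u$.

The unprejudiced model is (1) with $\lambda=0$ and $x(0)=u$. For i.i.d. $u_i$ it satisfies $\mathbb P(|x_i(t)|>s)\le2\,\mathbb P(|U|>s)$, by a standard argument for intersecting families. The event $x_i(t)>s$ is a monotone self-dual Boolean function of the set $\{j:u_j>s\}$, so two disjoint sets cannot both produce it. If $\pi=\mathbb P(U>s)>0$, one can couple $\lfloor1/\pi\rfloor$ disjoint copies of this random set. Hence $\mathbb P(x_i(t)>s)\le1/\lfloor1/\pi\rfloor\le2\pi$. The lower tail is treated in the same way.

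### C. Related work

Rigorous work on weighted-median dynamics has concentrated on equilibria, convergence and consensus. It covers asynchronous updates [4], prejudice [3], higher-order interactions [5], and mixtures of averaging and median agents [6]. Dispersion and collective accuracy have been studied for averaging models [7], [8], [9]. In particular, Biondi et al. [8] show that the FJ model can increase $\sum_i x_i^2$ exactly when $H$ is not doubly stochastic. We know of no earlier moment criterion or sharp amplification bound for (1).

The closest probabilistic results concern discounted sums along the rays of a tree. On the binary tree, $\alpha$ is the critical tail exponent for boundedness of these sums; see Athreya [10] and Aïdékon, Hu and Shi [11, Theorem 1.3]. Our upper bound uses a first-moment argument over paths, as in that literature, adapted to weighted networks with cycles. Their recursion contains a maximum, whereas our lower bounds must obtain the same growth from medians alone.

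The layered networks of Section IV resemble constructions of monopolies for majority voting [12]. The pairing of opposite edges in Section V is in the spirit of the energy method of Goles and Olivos [13].

## III. Independent Prejudices on Arbitrary Networks

**Theorem 3.1 (Critical moment).** Consider system (1) with i.i.d. prejudices distributed as $U$.

i) If $\mathbb E|U|^\alpha<\infty$, then for every network, every agent $i$ and every $R>0$,
$$\mathbb P\Big(|x_i^*|>\frac{7R}{\lambda}\Big)\le\frac{15\,\mathbb E|U|^\alpha}{R^\alpha}.$$

ii) If $U\ge0$ and $\mathbb EU^\alpha=\infty$, then the law of $U$ is explosive.

iii) Suppose that $U$ is symmetric about $0$, has support $\mathbb R$, and satisfies $\mathbb P(U>s)\sim cs^{-a}$ as $s\to\infty$, where $c>0$ and $0<a<\alpha$. Then its law is explosive.

In particular, a nonnegative law is network-tight if and only if its moment of order $\alpha$ is finite.

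**Remark 1.** For the FJ model with $U\ge0$, the corresponding criterion is $\mathbb EU<\infty$. Sufficiency follows from Section II-B. For necessity, take the complete graph, where $(Hu)_i=\lambda u_i+\frac\beta n\sum_ju_j$. The median rule therefore needs a weaker moment than averaging when $\lambda>\frac12$, and a stronger one when $\lambda<\frac12$. As $\lambda\downarrow0$, the required order tends to infinity, although the unprejudiced model needs no moment at all.

**Remark 2.** The proofs of ii) and iii) use $W$ only through strict majorities. These survive when $W$ is replaced by $(1-\delta)W+\frac\delta n\mathbf 1\mathbf 1^\top$ with $\delta$ small. Both statements thus hold on networks whose weights are all positive.

### A. Proof of Theorem 3.1 i)

By scaling, take $R=1$. Put $Y=|U|^\alpha$ and $\delta=\mathbb EY$. We may assume $\delta\le1$.

For a sequence of agents $i_0=i,i_1,i_2,\dots$, let $V_t=|u_{i_t}|$ if $i_t\notin\{i_0,\dots,i_{t-1}\}$, and $V_t=0$ otherwise. If $i_{t+1}\in S_{i_t}$ for all $t$, iterating (2) gives
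$$|x_i^*|\le\sum_{t\ge0}\lambda\beta^t|u_{i_t}|\le\sum_{t\ge0}\beta^tV_t. \tag{4}$$
The second inequality holds because an agent first visited at time $s$ has total coefficient at most $\sum_{t\ge s}\lambda\beta^t=\beta^s$.

Call a time $s$ *large* if $\beta^sV_s>\beta^{s/2}$. Call a time $t$ *bad* if $\beta^tV_t>1$, or if $\beta^tV_t>\beta^{s/4}$ for some large $s<t$.

Suppose no time is bad. In the last sum of (4), a time $t$ that is not large contributes at most $\beta^{t/2}$. The first large time contributes at most $1$. Each later large time contributes at most $\beta^{s/4}$, where $s$ is the preceding large time. Since $1-\beta^{1/k}\ge\lambda/k$ for $k\ge1$,
$$\sum_t\beta^tV_t\le\frac1{1-\beta^{1/2}}+1+\frac1{1-\beta^{1/4}}\le\frac7\lambda .$$

Consequently, for any $u$ with $|x_i^*|>7/\lambda$, the Markov chain with matrix $Q$ started at $i$ almost surely has a bad time. A union bound and (3) give
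$$\mathbb I\{|x_i^*|>7/\lambda\}\le\sum_{t\ge0}2^t\sum_{i_1,\dots,i_t}w_{i_0i_1}\cdots w_{i_{t-1}i_t}\,\mathbb I\{t\text{ is bad}\}. \tag{5}$$

The weights in (5) do not depend on $u$, and for each $t$ the products sum to $1$. For a fixed sequence, the $V_s$ are independent, and each is either zero or distributed as $|U|$. Using $\beta^\alpha=\frac12$, the probability that $t$ is bad is therefore at most
$$b_t=\mathbb P(Y>2^t)+\sum_{s<t}\mathbb P(Y>2^{s/2})\,\mathbb P(2^{s/4}Y>2^t).$$
Every $Z\ge0$ satisfies $\sum_{t\ge0}2^t\,\mathbb P(Z>2^t)\le2\,\mathbb EZ$. With Markov's inequality, this yields
$$\sum_{t\ge0}2^tb_t\le2\delta+\sum_{s\ge0}\big(\delta2^{-s/2}\big)\big(2\delta\,2^{s/4}\big)=2\delta+\frac{2\delta^2}{1-2^{-1/4}}\le15\delta .$$
Taking expectations in (5) completes the proof. ∎

### B. Proof of Theorem 3.1 ii)

Fix $R,\varepsilon>0$. To each binary word $v$ of length $|v|\le T$, attach a group $C_v$. It has one agent if $v$ ends in $0$, $M$ agents if $v$ ends in $1$, and $K$ agents if $v$ is empty.

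If $|v|=T$, the members of $C_v$ have self-weight $1$. If $|v|<T$, each member gives weight $\frac{M-1}{2M-1}$ to the single agent of $C_{v0}$ and weight $\frac1{2M-1}$ to each agent of $C_{v1}$. Thus $C_{v1}$ is a strict majority, and so is $C_{v0}$ together with any one member of $C_{v1}$.

Call $C_v$ *high* if all its members have limit opinion at least $R\beta^{-|v|}$. Consider two events:

- $E_1$: every group whose word ends in $1$ has a member $j$ with $\lambda u_j\ge R\beta^{-T}$.
- $E_2$: for some word $v$ ending in $0$, the agent $j\in C_v$ has $\lambda u_j\ge R\beta^{-|v|}$.

On $E_1$, Lemma 2.1 shows that $C_v$ is high whenever either $C_{v0}$ or $C_{v1}$ is high. On $E_2$, some group is high. Hence the root group is high on $E_1\cap E_2$.

By independence,
$$\mathbb P(E_2^c)\le\exp\Big(-\sum_{t=1}^T2^{t-1}\,\mathbb P\big((\lambda U/R)^\alpha\ge2^t\big)\Big).$$
The sum diverges as $T\to\infty$, because $\mathbb EU^\alpha=\infty$. Choose $T$ with $\mathbb P(E_2^c)\le\varepsilon/2$. Since $U$ is unbounded, we can then choose $M$ with $\mathbb P(E_1^c)\le\varepsilon/2$. Finally, choose $K$ so that the root group contains at least a fraction $1-\varepsilon$ of the agents. ∎

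### C. Proof of Theorem 3.1 iii)

With a symmetric law, negative prejudices break the preceding construction. We use instead that the median of two equally large noisy groups lies near the *average* of their centers. We then pass from pairs to larger sets by a majority recursion, similar to the one in Baker–Pixley interpolation [14].

Fix $b\in[\frac32,2)$. Set $N_{-1}=1$, $N_0=2$ and $N_{t+1}=\lfloor bN_t\rfloor$ for $t\ge0$. This sequence is strictly increasing, and $N_{t+1}/N_t\to b$. Choose $q>0$ with $\mathbb P(U\ge-q)>b/2$.

**Lemma 3.1 (Medians compute a midrange).** Let $U$ be symmetric about $0$ with support $\mathbb R$, and let $T\ge0$ and $\varepsilon>0$. There is a network with a set $J$ of $N_T$ agents and a further group $C_J$ such that, with probability at least $1-\varepsilon$,
$$|m_i-\beta^{T+1}\mu|\le q\quad\text{for all }i\in C_J,\qquad\text{where }\ \mu=\tfrac12\Big(\max_{j\in J}u_j+\min_{j\in J}u_j\Big).$$
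The size of $C_J$ can be chosen freely without changing the rest of the network.

*Proof.* Give the agents of $J$ self-weight $1$, so that $x_j^*=u_j$. Create a group $C_A$ for each $A\subseteq J$ with $|A|\in\{N_{-1},\dots,N_T\}$. Every group other than $C_J$ has $M$ members.

Members of $C_{\{j\}}$ give weight $1$ to $j$. If $|A|=N_t$ with $t\ge0$, members of $C_A$ spread their weight uniformly over the union of the groups $C_B$ with $B\subset A$ and $|B|=N_{t-1}$. No agent gives weight to $C_J$.

Condition on the prejudices in $J$. For a pair $A=\{j,k\}$, put $c_A=\beta(u_j+u_k)/2$ and $d=\beta(u_j-u_k)/2$. A member $l$ of $C_{\{j\}}$ or $C_{\{k\}}$ has limit opinion $c_A+d+\lambda u_l$ or $c_A-d+\lambda u_l$, respectively. As $M\to\infty$, the fraction of these $2M$ opinions that are at least $c_A-q$ converges in probability to
$$\tfrac12\mathbb P(\lambda U\ge-d-q)+\tfrac12\mathbb P(\lambda U\ge d-q)=\tfrac12+\tfrac12\mathbb P(|\lambda U-d|\le q)>\tfrac12 .$$
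The equality uses symmetry and the inequality uses full support. The fraction that are at most $c_A+q$ has the same limit.

The number of groups does not depend on $M$. By the law of large numbers, and bounded convergence to remove the conditioning, the following hold with probability at least $1-\varepsilon$ for large $M$:

(a) For every pair $A$ and every $i\in C_A$, we have $|m_i-c_A|\le q$.

(b) In each group other than $C_J$, more than a fraction $b/2$ of the prejudices are at least $-q$, and more than a fraction $b/2$ are at most $q$.

Assume (a) and (b), and let $j^+$ have the largest prejudice in $J$. We claim that for $0\le t\le T$,
$$j^+\in A,\quad|A|=N_t,\quad i\in C_A\quad\Longrightarrow\quad m_i\ge\beta^{t+1}\mu-q. \tag{6}$$
For $t=0$ this follows from (a), since $c_A\ge\beta\mu$.

For $t\ge1$, a fraction $N_{t-1}/N_t\ge1/b$ of the $N_{t-1}$-element subsets $B\subset A$ contain $j^+$. By induction and (b), in each such $C_B$ more than a fraction $b/2$ of the opinions are at least
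$$-\lambda q+\beta(\beta^t\mu-q)=\beta^{t+1}\mu-q .$$
These agents form a strict majority for $i$, which proves (6).

The same argument with an agent of smallest prejudice gives $m_i\le\beta^{t+1}\mu+q$ whenever $A$ contains that agent. Both bounds apply to $A=J$. ∎

*Proof of Theorem 3.1 iii).* Since $a<\alpha$, we have $\beta2^{1/a}>1$. Choose $b\in[\frac32,2)$ with $\beta b^{1/a}>1$. Then $\beta^TN_T^{1/a}\to\infty$.

Put $h_T=(cN_T)^{1/a}$. For $s,s'>0$,
$$\mathbb P\Big(\max_Ju_j\le sh_T,\ \min_Ju_j\ge-s'h_T\Big)=\Big(1-\frac{s^{-a}+s'^{-a}+o(1)}{N_T}\Big)^{N_T}\to e^{-s^{-a}}e^{-s'^{-a}}.$$
So $2\mu/h_T$ converges in law to the difference of two independent continuous random variables, which has no atom at $0$. Therefore $|\beta^{T+2}\mu|\to\infty$ in probability.

Given $R,\varepsilon>0$, choose $q'$ with $\mathbb P(|U|>q')<\varepsilon/2$. Then choose $T$ so that $|\beta^{T+2}\mu|\ge R+q+q'$ with probability at least $1-\varepsilon/3$, and apply Lemma 3.1 with error $\varepsilon/3$. When both events occur, each $i\in C_J$ with $|u_i|\le q'$ has
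$$|x_i^*|\ge|\beta^{T+2}\mu|-q-q'\ge R .$$
If $C_J$ is large enough, such agents make up at least a fraction $1-\varepsilon$ of the network with probability at least $1-\varepsilon/3$. ∎

## IV. Doubly Stochastic Networks

In the networks above, some agents receive far more weight than others. We now require every agent to receive total weight $1$. For $n\ge2$, let $A_p(n)$ be the supremum of $D_p(x^*)/D_p(u)$ over doubly stochastic $n\times n$ matrices and nonconstant $u\in\mathbb R^n$. For the FJ model this supremum is $1$.

**Theorem 4.1 (Amplification on doubly stochastic networks).** Let $p\ge1$.

i) If $p>\alpha$, then $\displaystyle\sup_nA_p(n)=\Big(\frac{\lambda}{1-2^{1/p}\beta}\Big)^p$.

ii) If $p=\alpha$, then $A_p(n)=\Theta\big((\log n)^p\big)$.

iii) If $p<\alpha$, then $A_p(n)=\Theta\big(n^{1-p/\alpha}\big)$.

The implied constants depend only on $p$ and $\lambda$.

**Remark 3.** For $p=2$, the amplification of the variance is bounded exactly when $\lambda>1-1/\sqrt2\approx0.293$.

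The lower bounds use three operations.

*Doubling.* Given a set $L$ of $k$ agents, add $2k-1$ agents, each giving weight $1/(2k-1)$ to every member of $L$. Each member of $L$ receives total weight $1$, and $L$ is a strict majority for each new agent.

*Completion.* Suppose a nonnegative square matrix has row and column sums at most $1$. Its row deficits $r_i$ and column deficits $c_j$ have a common total $\Delta$. If $\Delta>0$, adding $r_ic_j/\Delta$ to each entry makes the matrix doubly stochastic. All strict majorities are preserved.

*Mirroring.* Take two disjoint copies of a network, with prejudices $u$ and $-u$. Add any number of agents with self-weight $1$ and prejudice $0$. Both the prejudices and the limit opinions are then symmetric about $0$. By convexity, the dispersion ratio of the new network is $\|x^*\|_p^p/\|u\|_p^p$, computed on one copy.

*Proof of Theorem 4.1.* Put $\rho=2^{1/p}\beta=2^{1/p-1/\alpha}$.

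For the upper bounds, translate $u$ so that $D_p(u)=\|u\|_p^p$. By (2), $|x^*|\le\lambda|u|+\beta Q|x^*|$ entrywise, and hence
$$|x^*|\le\lambda\sum_{t\ge0}\beta^tQ^t|u| .$$
The matrix $Q^t$ is row-stochastic and $Q^t\le2^tW^t$, so its column sums are at most $\min(2^t,n)$. Jensen's inequality gives $\|Q^t|u|\|_p^p\le\min(2^t,n)\|u\|_p^p$. Therefore
$$A_p(n)^{1/p}\le\lambda\sum_{t\ge0}\beta^t\min(2^t,n)^{1/p}.$$
If $\rho<1$, this is at most $\lambda/(1-\rho)$. Splitting the sum at $t=\log_2n$ gives $O(\log n)$ if $\rho=1$, and $O(n^{1/p-1/\alpha})$ if $\rho>1$.

For the lower bounds, start with a set $L_0$ of two agents, double $T$ times, and complete the matrix. The layers have sizes $|L_t|=2^t+1$, and there are at most $2^{T+2}$ agents in all. Suppose the prejudice equals $a_t\ge0$ on $L_t$. By Lemma 2.1 and induction,
$$x_i^*\ge\lambda\sum_{s=0}^t\beta^sa_{t-s}\qquad\text{for }i\in L_t .$$

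Taking $a_t=2^{-t/p}$ gives $\|u\|_p^p\le T+3$ and
$$\frac{\|x^*\|_p^p}{\|u\|_p^p}\ge\frac{\lambda^p}{T+3}\sum_{t=0}^T(1+\rho+\dots+\rho^t)^p .$$
The right side tends to $(\lambda/(1-\rho))^p$ if $\rho<1$, and has order $T^p$ if $\rho=1$.

If $\rho>1$, take $a_0=1$ and $a_t=0$ for $t\ge1$. The last layer alone gives a ratio of at least $\lambda^p\rho^{pT}/2$.

Mirroring, with $T=\lfloor\log_2n\rfloor-3$ for large $n$, proves all three lower bounds. ∎

The next result shows that the extreme prejudices need not be placed by an adversary.

**Proposition 4.1.** Let $U\ge0$ satisfy $\mathbb P(U\ge s)\ge cs^{-a}$ for all large $s$, where $c>0$ and $0<a<\frac{\sqrt5-1}{2}\alpha$. Then the law of $U$ is explosive on doubly stochastic networks.

*Proof.* Put $r=a/\alpha$, so that $r(1+r)<1$. Choose $\sigma>r$ with $r(1+\sigma)<1$. Fix $R,\varepsilon>0$. For large $T$, set
$$k=\lceil\sigma T\rceil,\qquad B=2^k+1,\qquad \ell=1+\Big\lceil\log_2\frac{T+3}{\varepsilon}\Big\rceil,\qquad h=R\beta^{-T-\ell}.$$
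Build the network in three stages.

1. For each $v\in\{0,1\}^T$, take an agent $j_v$ and an agent $j_v'$ giving weight $\frac23$ to $j_v$. Add two agents, each giving weight $\frac16$ to $j_v$ and $\frac12$ to $j_v'$. Double this pair $k$ times, and call the last layer $C_{0,v}$. It has $B$ members, whose limit opinions are at least $\lambda\beta^{k+2}u_{j_v}$ by Lemma 2.1.
2. For $1\le t\le T$ and each $v$, add a group $C_{t,v}$ of $B$ agents. They spread their weight uniformly over $C_{t-1,v}\cup C_{t-1,v'}$, where $v'$ is $v$ with its $t$-th coordinate changed.
3. Double the set $\bigcup_vC_{T,v}$ a further $\ell$ times.

All row and column sums are at most $1$, so the matrix can be completed. The first two stages contain at most $(T+3)2^TB$ agents, and the third contains at least $2^{\ell-1}2^TB$. Hence the third stage contains at least a fraction $1-\varepsilon$ of the agents.

Since $h=2^{T/\alpha+o(T)}$, the tail assumption gives
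$$B\,\mathbb P(\lambda U\ge h)\ge2^{(\sigma-r)T-o(T)},\qquad 2^T\,\mathbb P(\lambda\beta^{k+2}U\ge h)\ge2^{(1-r(1+\sigma))T-o(T)}.$$
By the first estimate, the probability that some group $C_{t,v}$ has no opinion at least $h$ is at most $(T+1)2^T\exp(-2^{(\sigma-r)T-o(T)})$, which tends to $0$. By the second, with probability tending to $1$ there is a word $v^*$ such that all opinions in $C_{0,v^*}$ are at least $h$.

Suppose every group has an opinion at least $h$, and such a $v^*$ exists. In the second stage, one full input group together with one member of the other is a strict majority. By induction, all opinions in $C_{t,v}$ are at least $\beta^th$ whenever $v$ agrees with $v^*$ in coordinates $t+1,\dots,T$. For $t=T$ this covers every $v$. All opinions in the third stage are therefore at least $\beta^{T+\ell}h=R$. ∎

## V. Symmetric Networks

We now assume that influence is reciprocal, that is, $W=W^\top$. Put $\theta_1=\beta$. For $p>1$, put
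$$p'=\frac p{p-1},\qquad\theta_p=\frac{\beta^p}{(1-\lambda^{p'})^{p-1}} .$$
Since $\lambda^{p'}+\beta^{p'}<1$, we have $\theta_p<1$.

**Theorem 5.1 (Amplification on symmetric networks).**

i) For $p\ge1$, the supremum of $D_p(x^*)/D_p(u)$ over all symmetric networks and nonconstant $u$ equals $1/(1-\theta_p)$. This is $1/\lambda$ for $p=1$ and $(1+\lambda)/(2\lambda)$ for $p=2$.

ii) For $0<p\le1$, every symmetric network and every $u$ satisfy
$$\sum_i|x_i^*|^p\le\frac2{1-\beta^p}\sum_i|u_i|^p .$$
Consequently, no law with a finite moment of some positive order is explosive on symmetric networks.

Both upper bounds follow from one inequality.

**Lemma 5.1.** Let $W$ be symmetric and row-stochastic, and let $w_i(S_i)\ge\frac12$ for all $i$. Suppose that $z,f\in[0,\infty)^n$ and $\theta\in[0,1)$ satisfy:

(a) $z_i\le f_i+\theta z_j$ whenever $j\in S_i$;

(b) $z_i+z_j\le f_i+f_j$ whenever $j\in S_i$ and $i\in S_j$.

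Then $(1-\theta)\sum_iz_i\le\sum_if_i$.

*Proof.* Define
$$g_{ij}=\begin{cases}\max\{z_i-f_i,\,-\theta z_i\},&j\in S_i,\\-\theta z_i,&j\notin S_i.\end{cases}$$
We claim that $g_{ij}+g_{ji}\le0$. This is clear if both terms have the form $-\theta z$. It follows from (a) if exactly one has that form, and from (b) if neither does. By symmetry of $W$, we get $\sum_{i,j}w_{ij}g_{ij}\le0$.

On the other hand, $w_i(S_i)\ge\frac12$ gives
$$\sum_jw_{ij}g_{ij}\ge\tfrac12(z_i-f_i)-\tfrac12\theta z_i .$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 5.1.* i) Translate $u$ so that $D_p(u)=\|u\|_p^p$. Take $z_i=|x_i^*|^p$, $f_i=|u_i|^p$ and the sets $S_i$ of Lemma 2.1.

For $p>1$, the definition of $\theta_p$ gives $\lambda^{p'}+(\beta\theta_p^{-1/p})^{p'}=1$. By Hölder's inequality,
$$(\lambda s+\beta s')^p\le s^p+\theta_ps'^p\qquad\text{for }s,s'\ge0 .$$
This also holds for $p=1$. Together with (2), it gives (a).

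By (2) and convexity, $z_i\le\lambda f_i+\beta z_j$ for $j\in S_i$. If also $i\in S_j$, adding the two inequalities and dividing by $\lambda$ gives (b). Lemma 5.1 now yields the upper bound.

For sharpness, take integers $K>T\ge1$, and put $n_t=K-t$ and $e_t=(2n_t+1)/4$. Then $e_t+e_{t+1}=n_t$ and $e_t>n_t/2$. Form layers $L_0,\dots,L_T$ with $|L_t|=n_t$, and set
$$w_{ij}=w_{ji}=\frac{e_t}{n_{t-1}n_t}\qquad\text{for }i\in L_t,\ j\in L_{t-1},\ 1\le t\le T .$$
Give self-weight $e_0/n_0$ to the members of $L_0$ and $e_{T+1}/n_T$ to those of $L_T$. The matrix is symmetric and row-stochastic. Each member of $L_0$ is a strict majority for itself, and $L_{t-1}$ is a strict majority for each member of $L_t$.

Let $\kappa=\lambda^{p'-1}$ and $r=\beta/(1-\lambda^{p'})$ if $p>1$. Let $\kappa=0$ and $r=\beta$ if $p=1$. In both cases,
$$r<1,\qquad\lambda\kappa+\beta/r=1,\qquad r^p(1-\kappa^p)=\theta_p .$$
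Assign prejudice $1$ on $L_0$ and $\kappa r^t$ on $L_t$ for $t\ge1$. By Lemma 2.1 i) and induction, $x_i^*=r^t$ on $L_t$. Letting $K\to\infty$ and then $T\to\infty$,
$$\frac{\|x^*\|_p^p}{\|u\|_p^p}\longrightarrow\frac{1/(1-r^p)}{1+\kappa^pr^p/(1-r^p)}=\frac1{1-\theta_p}.$$
Mirroring preserves symmetry and gives the same ratio for $D_p$.

ii) Take $z_i=|x_i^*|^p$, $f_i=2|u_i|^p$ and $\theta=\beta^p$. Condition (a) follows from (2) and the subadditivity of $s\mapsto s^p$. For (b), assume without loss of generality that $|x_i^*|\ge|x_j^*|$. Then (2) gives $|x_i^*|\le|u_i|$, so $z_i+z_j\le f_i$. Lemma 5.1 proves the inequality.

If $U$ has a finite moment of positive order, it has one of some order $p\le1$. The expected fraction of agents with $|x_i^*|\ge R$ is then at most $2\,\mathbb E|U|^p/\big((1-\beta^p)R^p\big)$ on every symmetric network. This excludes explosion. ∎

## VI. Numerical Illustration

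The table evaluates the critical exponent and the worst-case amplification of the variance. The entries come from the formulas above, with the last row's growth exponent and all other decimals rounded.

| $\lambda$ | Critical moment $\alpha$ | FJ, doubly stochastic | Median, symmetric | Median, doubly stochastic |
|---|---|---|---|---|
| 0.9 | 0.30 | 1 | 1.06 | 1.10 |
| 0.5 | 1 | 1 | 1.5 | 2.91 |
| 0.3 | 1.94 | 1 | 2.17 | 891 |
| 0.2 | 3.11 | 1 | 3 | order $n^{0.36}$ |

With strong prejudice, the three bounds are close. As $\lambda$ decreases to $1-1/\sqrt2$, the doubly stochastic bound diverges, while the symmetric bound stays below $2.21$.

## VII. Concluding Remarks

Adding prejudice can destroy the robustness of the weighted median. A median can pass an extreme opinion to almost twice as many agents at each step, while prejudice discounts it only by the factor $1-\lambda$. The balance $2(1-\lambda)^\alpha=1$ determines the critical moment on arbitrary networks and the amplification threshold on doubly stochastic ones. Symmetric influence removes the threshold.

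These are worst-case results, and the networks of Lemma 3.1 in particular are very large. Two questions remain open. The first is an exact criterion for general two-sided laws, including symmetric power laws with $a=\alpha$. The second is the critical tail exponent for i.i.d. nonnegative power-law prejudices on doubly stochastic networks. Theorem 3.1 and Proposition 4.1 place it between $\frac{\sqrt5-1}{2}\alpha$ and $\alpha$.
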